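\documentclass[a4paper]{article}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[left=1in,right=1in,bottom=1.4in,top=1.4in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Damped Newton Frank--Wolfe Methods:\\ A Short Proof of Global and Local Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Takahashi and Takeda proved that a projection-free damped Newton method converges over every compact convex set, globally at a linear rate and locally at a superlinear or quadratic rate.
Their proof treats the two smoothness classes, the two inner solvers, and the two measures of local error separately.
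We give a short, self-contained proof for the same algorithm, under the same assumptions and with the same constants.
One identity reduces the backtracking test to a Taylor estimate, one linear recursion gives the global rate, and one inequality at the minimizer gives all the local rates.
No convergence rate for the inner solver is needed.
The proof also allows a larger inner accuracy parameter.
\end{abstract}

\section{Introduction}
This paper concerns the problem
\begin{align}
  \min_{x\in\X}\quad f(x), \label{prob}
\end{align}
where the set $\X\subset\R^n$ is compact and convex, and $f:\R^n\to\R$ is convex and twice differentiable with $\nabla^2f\succ0$ on $\X$.
We write $x^\star$ for the solution and $f^\star=f(x^\star)$.
Algorithms may use $\X$ only by minimizing linear functions over it, as the \emph{Frank--Wolfe method} (FW) does.

\paragraph{Related Work.}
FW is due to \citet{FW56}.
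Its away-step variant (AFW) goes back to \citet{W70} and was analyzed by \citet{GM86} and \citet{LJ15}.
Running such methods on Newton subproblems, \citet{LCT22} obtained a local linear rate for self-concordant objectives, and \citet{CP26} obtained global linear and local quadratic rates on polytopes, the latter under strict complementarity.
\citet{TT26}, cited below as TT, removed both geometric restrictions.
Their main result consists of a global linear rate (TT, Theorem~3.6) and fast local rates after a switch to full steps (TT, Theorems~3.8 and~3.9).
Their proof is the only one we know of.
Appendix~\ref{app:related} records the origins of the ideas used in ours.

\paragraph{Limitations of the Existing Proof.}
Most of the length of that proof has three sources.
Termination of the inner loops is deduced from a rate for the FW gap, a count of drop steps, and a subsequence argument.
Termination of backtracking under a H\"older third derivative is shown by squaring a second-order expansion of the gradient and controlling the tensor terms through three side conditions.
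The local rates are derived first for the iterates and then for the primal gap, once for each smoothness class.
This suggests a question:
\begin{quote}
\emph{Can these arguments be dispensed with, without changing the algorithm or losing a constant?}
\end{quote}

\paragraph{Contributions.}
We show that they can.
We prove all three theorems, including the fact that the algorithm is well defined, from Taylor's theorem and elementary convexity.
\begin{itemize}
\item \textbf{Inner loops.}
An inner loop that never stopped would have summable stepsizes.
This observation settles both solvers and both stopping rules.
\item \textbf{Backtracking.}
A trial is accepted whenever the error of the linearized gradient is at most the damping parameter times the step length.
We bound this error before squaring it, so no tensor cross terms arise.
\item \textbf{Global rate.}
A linear recursion replaces the case analysis for the potential.
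It gives the rate of TT on a strictly larger range of the accuracy parameter $\omega$.
\item \textbf{Local rates.}
We estimate the single quantity $\ip{\nabla f(x^\star)}{y-x^\star}+\frac\mu2\|y-x^\star\|^2$, where $\mu$ is the modulus of strong convexity.
It controls both the distance to $x^\star$ and the primal gap.
\end{itemize}
Table~\ref{tab} sets the two proofs side by side.

\begin{table}[t]
\caption{The steps of the two proofs. Numbers in the middle column refer to TT.}
\label{tab}
\centering\small
\begin{tabular}{p{0.19\textwidth}p{0.45\textwidth}p{0.26\textwidth}}
\toprule
Step & TT & This paper\\ \midrule
Inner loops stop & three arguments (Prop.~2.1, Cor.~3.4, Lemma~3.7) & summability, from \eqref{eq:innerdec}\\
Backtracking stops & two expansions and their side conditions (Prop.~C.1, Lemmas~C.2 and~C.4) & identity \eqref{eq:identity}\\
Potential decreases & two cases (Prop.~3.5) & recursion \eqref{eq:recursion}\\
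Local rates & four estimates (Theorems~3.8 and~3.9) & inequality \eqref{eq:key}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Notation.}
The Euclidean norm is $\|\cdot\|$.
For $x\in\X$, let $\|d\|_x=\ip{\nabla^2f(x)d}{d}^{1/2}$, let $\|\cdot\|_x^*$ be its dual norm, and let $\|\cdot\|_{\mathrm{op},x}$ be the norm it induces on multilinear forms.
Put $D=\sup_{x,y\in\X}\|x-y\|_x$.
The FW gap of the $k$th iterate is $g_k=\max_{v\in\X}\ip{\nabla f(x_k)}{x_k-v}$, and the error of the linearized gradient is
\[
  E(x,y)=\nabla f(y)-\nabla f(x)-\nabla^2f(x)(y-x).
\]

\section{The Method: Damped Newton Frank--Wolfe}\label{sec:method}
We recall the method of TT, writing their stepsize $\alpha$ as $1/(1+\theta)$.

\paragraph{Damped Newton Model.}
The method starts at $x_0\in\X$ and stops if $g_k=0$, that is, if $x_k=x^\star$.
We assume $g_0>0$.
At the current iterate $x_k$ and for $\theta\ge0$, the model and its FW gap are
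\[
  \Psi_\theta(y)=f(x_k)+\ip{\nabla f(x_k)}{y-x_k}+\frac{1+\theta}{2}\|y-x_k\|_{x_k}^2,
  \qquad
  G_\theta(y)=\max_{v\in\X}\ip{\nabla\Psi_\theta(y)}{y-v}.
\]

\paragraph{FW and Away-Step FW Inner Loops.}
Both loops start at $u_0=x_k$ and set $u_{t+1}=u_t-\gamma_td_t$, where $\gamma_t\in[0,\bar\gamma_t]$ minimizes $\Psi_\theta(u_{t+1})$.
An \emph{FW step} has $d_t=u_t-v_t$ and $\bar\gamma_t=1$, where $v_t$ attains the maximum in $G_\theta(u_t)$.
FW takes only these steps.

AFW also stores $u_t$ as a convex combination, with positive weights, of a finite active set of extreme points, which is inherited from $x_k$.
Let $v$ be an active point maximizing $\ip{\nabla\Psi_\theta(u_t)}{v}$, and let $w$ be its weight.
If $\ip{\nabla\Psi_\theta(u_t)}{v-u_t}>G_\theta(u_t)$, then AFW replaces the FW step by the \emph{away step} $d_t=v-u_t$, $\bar\gamma_t=w/(1-w)$.
An away step adds no active point, and it deletes $v$ if $\gamma_t=\bar\gamma_t$.

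The loop returns the first $u_t$ that satisfies its stopping rule.
The two rules, with parameters $\eta,a>0$, are
\begin{align}
  G_\theta(u_t)&\le\eta, \label{eq:stop1}\\
  G_0(u_t)&\le\left(\frac{f(x_k)-\Psi_0(u_t)}{\|\nabla f(x_k)\|}\right)^{a}\qquad(\text{used with }\theta=0). \label{eq:stop2}
\end{align}
We need just one fact about the loops, proved in Appendix~\ref{app:inner}.

\begin{lemma}[Finite inner loops]\label{lem:inner}
If $g_k>0$, then FW and AFW stop after finitely many steps under either rule.
\end{lemma}

\section{Convergence Analysis}
We treat the backtracking phase first and the full-step phase second.

\subsection{Global Convergence}\label{sec:global}
The hypothesis is that of TT (their Assumption~3.1, with $q>2$ as in their three theorems).

\begin{assumption}\label{ass}
Let $p\in\{2,3\}$, $\nu\in[0,1]$, and $q=p+\nu>2$.
The function $f$ has $p$ derivatives, and $L_{p,\nu}>0$ satisfies
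\[
  \|\nabla^pf(x)-\nabla^pf(y)\|_{\mathrm{op},x}\le L_{p,\nu}\|x-y\|_x^\nu\qquad(x,y\in\X).
\]
For $p=3$, in addition, $\Gamma:=\sup_{x\in\X}\|\nabla^3f(x)\|_{\mathrm{op},x}\le2(L_{3,\nu}/(1+\nu))^{1/(1+\nu)}$.
\end{assumption}

The Hessian is then continuous on the compact set $\X$.
We may therefore fix $\mu,L>0$ with $\mu I\preceq\nabla^2f\preceq LI$ on $\X$, and $D$ is finite.

\paragraph{Residual Backtracking.}
The parameters are $\rho\in(0,1)$, $\tau>1$, and $\omega,\bar\theta_0>0$.
Let $\kappa$ be the positive root of $\kappa^2=\kappa+\omega(1+\rho^{-2})$, and put
\[
  \sigma=\frac{q-2}{q-1},\qquad B=(9L_{p,\nu})^{1/(q-1)}\kappa^\sigma,\qquad c_2=\frac12,\qquad c_3=\frac14.
\]
Starting from $r_0=\nabla f(x_0)$ and $\Delta_{-1}=0$, iteration $k$ computes
\[
  \Delta_k=\max\{\|r_k\|_{x_k}^*,\rho\Delta_{k-1}\}>0,\qquad
  \Theta_k=B\Delta_k^\sigma,\qquad
  \eta_k=\frac{\omega\Delta_k^2}{1+\Theta_k}.
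\]
It then tries $\theta=\min\{\tau^j\bar\theta_k,\Theta_k\}$ for $j=0,1,\dots$.
In each trial the inner loop returns $y\in\X$ with $G_\theta(y)\le\eta_k$.
The trial is accepted if its residual $r=\nabla f(y)-\nabla\Psi_\theta(y)$ satisfies
\begin{align}
  \ip{r}{x_k-y}\ge\frac{c_p}{\theta}\|r\|_{x_k}^{*2}, \label{eq:test}
\end{align}
in which case $x_{k+1}=y$, $r_{k+1}=r$, and $\bar\theta_{k+1}=\theta/\tau$.
This is test (3.3) of TT, since their vector $w_{k,j}$ equals $(1+\theta)\nabla^2f(x_k)(x_k-y)$.

The next two statements are proved in Appendices~\ref{app:stat} and~\ref{app:cap}.

\begin{lemma}[Approximate stationarity]\label{lem:stat}
For every iterate $x_k$ and every $v\in\X$,
\begin{align}
  \ip{\nabla f(x_k)}{x_k-v}\le\Delta_k\|x_k-v\|_{x_k}+\rho^{-2}\eta_k. \label{eq:stat}
\end{align}
\end{lemma}

\begin{proposition}[Finite backtracking]\label{prop:cap}
Under Assumption~\ref{ass}, a trial with $\theta=\Theta_k$ satisfies \eqref{eq:test}, even with $1/2$ in place of $c_p$.
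Hence each outer iteration makes finitely many trials.
\end{proposition}

\paragraph{Global Linear Convergence.}
Put $\lambda=\rho^{2-\sigma}$, $b=\omega/B$, and $\bar\chi=c_p\mu\rho^\sigma/(BL)$, and note that $2-\sigma=q/(q-1)$.
We require
\begin{align}
  0<\omega<\frac{c_p\mu}{L}\,\rho^{\sigma}\bigl(1-\rho^{q/(q-1)}\bigr). \label{eq:omega}
\end{align}
This says that $b<(1-\lambda)\bar\chi$, so there are $\chi,\delta>0$ with
\begin{align}
  \chi+\delta\le\bar\chi,\qquad \lambda(\chi+\delta)+b\le\chi; \label{eq:pair}
\end{align}
one choice is $\chi=\lambda\bar\chi+b$ and $\delta=\bar\chi-\chi$.
The following theorem is proved in Appendix~\ref{app:global}.

\begin{theorem}[Global R-linear convergence]\label{thm:global}
Let Assumption~\ref{ass} and \eqref{eq:omega} hold, let $\chi,\delta>0$ satisfy \eqref{eq:pair}, and define
\[
  \Phi_k=f(x_k)-f^\star+\chi\Delta_k^{q/(q-1)},\qquad
  W=\chi+\Bigl(\frac{L}{2\mu}+\frac{\omega}{\rho^2}\Bigr)\Bigl(\frac{\Phi_0}{\chi}\Bigr)^{(q-2)/q}.
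\]
With either inner loop, every iterate of residual backtracking satisfies
\begin{align}
  f(x_k)-f^\star\le\Phi_k\le(1+\delta/W)^{-k}\Phi_0. \label{eq:rate}
\end{align}
If the method does not stop, then $g_k\to0$.
\end{theorem}

This contains Theorem~3.6 of TT.
Their condition on $\omega$ is \eqref{eq:omega} with the smaller factor $\rho^2$ in place of $\rho^\sigma$.
Their constants $\chi,c_\chi>0$, specified in their (C.17) and (C.18), satisfy in our notation
\[
  c_\chi\rho^\sigma=\min\Bigl\{\bar\chi-\chi-\frac b\lambda,\ \frac{(1-\lambda)\chi-b}{\lambda}\Bigr\}.
\]
Thus $\delta=c_\chi\rho^\sigma$ obeys \eqref{eq:pair} for every $\chi$ that they allow, and \eqref{eq:rate} is then exactly their bound (3.9).

\subsection{Local Convergence}\label{sec:local}
For $p=3$, let $M>0$ be any Lipschitz constant of $\nabla^2f$ on $\X$ in the Euclidean operator norm.
One exists because $\nabla^3f$ has Euclidean norm at most $\Gamma L^{3/2}$ on $\X$.
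Set
\[
  (\beta,A)=\Bigl(\nu,\ \frac{L_{2,\nu}L^{(1+\nu)/2}}{(1+\nu)\sqrt\mu}\Bigr)\ \text{ if }p=2,
  \qquad
  (\beta,A)=\Bigl(1,\ \frac{M}{2\mu}\Bigr)\ \text{ if }p=3,
\]
and
\[
  S=1+A\Bigl(\frac{D}{\sqrt\mu}\Bigr)^{\beta},\qquad
  C=A+\sqrt{\frac2\mu}\,S^{1+\beta},\qquad
  K=\min\Bigl\{k\ge0 : g_k\le\frac\mu2(2C)^{-2/\beta}\Bigr\}.
\]
Substitution shows that $C$ and $K$ are the quantities $C_p$ and $K_p$ of TT.
The switching method backtracks for $k<K$.
For $k\ge K$, it obtains $x_{k+1}$ from the inner loop with $\theta=0$ and rule \eqref{eq:stop2}, where $a=2+2\beta$.
The next theorem, proved in Appendix~\ref{app:local}, contains Theorems~3.8 and~3.9 of TT.

\begin{theorem}[Local convergence with Q-order at least $1+\beta$]\label{thm:local}
Let Assumption~\ref{ass} and \eqref{eq:omega} hold.
Then $K$ is finite, and for every $k\ge K$ with $x_k\ne x^\star$,
\begin{align}
  \|x_{k+1}-x^\star\|&\le C\|x_k-x^\star\|^{1+\beta}\le\tfrac12\|x_k-x^\star\|, \label{eq:localx}\\
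  f(x_{k+1})-f^\star&\le\frac{LC^2}{2}\Bigl(\frac2\mu\Bigr)^{1+\beta}\bigl(f(x_k)-f^\star\bigr)^{1+\beta}. \label{eq:localf}
\end{align}
Thus, unless $x^\star$ is reached exactly, the iterates and the primal gap converge with Q-order at least $1+\nu$ for $p=2$, and Q-quadratically for $p=3$.
\end{theorem}

\section{Conclusion and Future Work}
\paragraph{Conclusion.}
The global and local guarantees of the damped Newton FW method follow, with their original constants, from a few elementary inequalities.
The smoothness class matters only when $E$ is estimated.
The inner solver matters only in Lemma~\ref{lem:inner}, so the theorems hold for any solver that returns feasible points satisfying the stopping rules.

\paragraph{Future Work.}
Like the three theorems of TT, our results count outer iterations.
We have not revisited their separate bounds on the number of oracle calls, which do require rates for the inner loops.
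Condition \eqref{eq:omega} still involves $\mu/L$, because the residual is tested in the norm at $x_k$ and then used in the norm at $x_{k+1}$.
We do not know whether this dependence is necessary.

\begin{thebibliography}{99}
\bibitem[Carderera and Pokutta(2026)]{CP26}
A.~Carderera and S.~Pokutta. Second-order conditional gradient sliding. In \emph{Data Science and Optimization}, Fields Institute Communications 91, pages 303--321. Springer, 2026.

\bibitem[Doikov et~al.(2024)]{DMN24}
N.~Doikov, K.~Mishchenko, and Yu.~Nesterov. Super-universal regularized Newton method. \emph{SIAM J. Optim.}, 34(1):27--56, 2024. Numbering as in arXiv:2208.05888.

\bibitem[Frank and Wolfe(1956)]{FW56}
M.~Frank and P.~Wolfe. An algorithm for quadratic programming. \emph{Naval Res. Logist. Quart.}, 3:95--110, 1956.

\bibitem[Gu\'elat and Marcotte(1986)]{GM86}
J.~Gu\'elat and P.~Marcotte. Some comments on Wolfe's `away step'. \emph{Math. Program.}, 35:110--119, 1986.

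\bibitem[Hanzely et~al.(2024)]{HAT24}
S.~Hanzely, F.~Abdukhakimov, and M.~Tak\'a\v{c}. Newton method revisited: Global convergence rates up to $\mathcal O(k^{-3})$ for stepsize schedules and linesearch procedures. arXiv:2405.18926, 2024.

\bibitem[Lacoste-Julien and Jaggi(2015)]{LJ15}
S.~Lacoste-Julien and M.~Jaggi. On the global linear convergence of Frank--Wolfe optimization variants. In \emph{Advances in Neural Information Processing Systems 28}, 2015.

\bibitem[Lee et~al.(2014)]{LSS14}
J.~D. Lee, Y.~Sun, and M.~A. Saunders. Proximal Newton-type methods for minimizing composite functions. \emph{SIAM J. Optim.}, 24(3):1420--1443, 2014.

\bibitem[Liu et~al.(2022)]{LCT22}
D.~Liu, V.~Cevher, and Q.~Tran-Dinh. A Newton Frank--Wolfe method for constrained self-concordant minimization. \emph{J. Global Optim.}, 83:273--299, 2022.

\bibitem[Monteiro and Svaiter(2013)]{MS13}
R.~D.~C. Monteiro and B.~F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. \emph{SIAM J. Optim.}, 23(2):1092--1125, 2013.

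\bibitem[Semenov et~al.(2025)]{SJD25}
A.~Semenov, M.~Jaggi, and N.~Doikov. Gradient-normalized smoothness for optimization with approximate Hessians. arXiv:2506.13710, 2025.

\bibitem[Solodov and Svaiter(1999)]{SS99}
M.~V. Solodov and B.~F. Svaiter. A hybrid projection-proximal point algorithm. \emph{J. Convex Anal.}, 6(1):59--70, 1999.

\bibitem[Takahashi and Takeda(2026)]{TT26}
S.~Takahashi and A.~Takeda. Beyond polytopes: Damped Newton Frank--Wolfe methods over compact convex sets. arXiv:2609.34290, 2026.

\bibitem[Wolfe(1970)]{W70}
P.~Wolfe. Convergence theory in nonlinear programming. In \emph{Integer and Nonlinear Programming}, pages 1--36. North-Holland, 1970.
\end{thebibliography}

\appendix

\section{Additional Related Work}\label{app:related}
\paragraph{Ideas Retained from TT.}
The algorithm, the potential $\Phi_k$, and the constants $W$ and $C$ are theirs.
So are four short steps that we reprove: the step bound \eqref{eq:step}, the decrease \eqref{eq:descent}, the error bound \eqref{eq:error} with its use in passing to a linear rate, and the estimate of the threshold in \eqref{eq:stop2} through the exact model minimizer.

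\paragraph{Relative Errors and Regularized Newton Methods.}
The condition $\|E\|\le\theta\|y-x\|$ is a relative error criterion of the kind used by \citet{SS99} and \citet{MS13}.
Tests of the form \eqref{eq:test} appear in \citet{DMN24} and, in local norms, in \citet{HAT24}.
The square in \eqref{eq:identity} is the one expanded for $p=2$ by \citet[Theorem~1]{DMN24} and by TT; both papers use the longer expansion for $p=3$.
Treating all smoothness classes through a bound on $E$ is the viewpoint of \citet{SJD25}, who study exactly solved regularized Newton steps.

\paragraph{Proximal Newton and Away-Step Methods.}
Inequality \eqref{eq:key} refines the usual local estimate for proximal Newton steps \citep[see][]{LSS14} by keeping the FW gap and the term $\ip{\nabla f(x^\star)}{y-x^\star}$.
That maximal away steps exhaust the active set is a standard observation \citep{GM86,LJ15}.

\section{Proofs of Section~\ref{sec:method}}\label{app:inner}
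\begin{proof}[Proof of Lemma~\ref{lem:inner}]
Put $m_t=\ip{\nabla\Psi_\theta(u_t)}{d_t}$ and $Q_t=(1+\theta)\|d_t\|_{x_k}^2$.
Both kinds of step have $m_t\ge G_\theta(u_t)$ and $\gamma_t=\min\{\bar\gamma_t,m_t/Q_t\}$, so
\begin{align}
  \Psi_\theta(u_t)-\Psi_\theta(u_{t+1})=\gamma_tm_t-\tfrac12\gamma_t^2Q_t\ge\tfrac12\gamma_tG_\theta(u_t). \label{eq:innerdec}
\end{align}
Suppose that the loop never stops.
By \eqref{eq:innerdec} the model value never increases, and the first step takes it strictly below $f(x_k)$ because $G_\theta(u_0)=g_k>0$.
Hence, under either rule, there is $\epsilon>0$ with $G_\theta(u_t)\ge\epsilon$ for all $t\ge1$.
Since $\Psi_\theta$ is bounded below, \eqref{eq:innerdec} gives $\sum_t\gamma_t<\infty$, so $\gamma_t\to0$.
But $m_t/Q_t$ stays away from zero, as $\X$ is bounded.
Therefore $\gamma_t=\bar\gamma_t<1$ for all large $t$, and each of these steps is an away step that deletes an active point.
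This is impossible: FW has no away steps, and the active set of AFW is finite.
\end{proof}

\section{Proofs of Section~\ref{sec:global}}
\paragraph{Taylor Estimates.}
For $x,y\in\X$ and $d=y-x$, Assumption~\ref{ass} gives
\begin{align}
  \|E(x,y)\|_x^*\le
  \begin{cases}
    L_{2,\nu}\|d\|_x^{1+\nu}/(1+\nu), & p=2,\\[2pt]
    \frac12\bigl(\Gamma+L_{3,\nu}\|d\|_x^\nu\bigr)\|d\|_x^2, & p=3.
  \end{cases}\label{eq:taylor}
\end{align}
For $p=2$, use $E(x,y)=\int_0^1(\nabla^2f(x+td)-\nabla^2f(x))d\,\mathrm dt$.
For $p=3$, apply Taylor's theorem with Lagrange remainder to $t\mapsto\ip{\nabla f(x+td)}{u}$, where $\|u\|_x=1$, and use $\|\nabla^3f(x+td)\|_{\mathrm{op},x}\le\Gamma+L_{3,\nu}\|d\|_x^\nu$ for $t\in[0,1]$.

\subsection{Proof of Lemma~\ref{lem:stat}}\label{app:stat}
\begin{proof}
We have $\ip{r_k}{x_k-v}\le\Delta_k\|x_k-v\|_{x_k}$, which settles $k=0$.
For $k\ge1$, the vector $\nabla f(x_k)-r_k$ is the gradient at $x_k$ of the last accepted model, so $\ip{\nabla f(x_k)-r_k}{x_k-v}\le\eta_{k-1}$.
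Finally, $\Delta_{k-1}\le\Delta_k/\rho$ gives
\[
  \eta_{k-1}=\frac{\omega}{\Delta_{k-1}^{-2}+B\Delta_{k-1}^{\sigma-2}}
  \le\frac{\omega}{\rho^2\Delta_k^{-2}+\rho^{2-\sigma}B\Delta_k^{\sigma-2}}\le\rho^{-2}\eta_k.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cap}}\label{app:cap}
\begin{proof}
Write $x=x_k$, $\theta=\Theta_k$, $d=y-x$, and $E=E(x,y)$.
Squaring $E=r+\theta\nabla^2f(x)d$ gives
\begin{align}
  2\theta\ip{r}{x-y}-\|r\|_x^{*2}=\theta^2\|d\|_x^2-\|E\|_x^{*2}. \label{eq:identity}
\end{align}
So it suffices to show that $\|E\|_x^*\le\theta\|d\|_x$.

The stopping rule gives $\ip{\nabla f(x)}{d}+(1+\theta)\|d\|_x^2\le G_\theta(y)\le\eta_k$.
Add \eqref{eq:stat} with $v=y$ and multiply by $(1+\theta)/\Delta_k^2$.
For $s=(1+\theta)\|d\|_x/\Delta_k$ the result reads $s^2\le s+\omega(1+\rho^{-2})$, so
\begin{align}
  (1+\theta)\|d\|_x\le\kappa\Delta_k. \label{eq:step}
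\end{align}
Since $\theta^{q-1}=9L_{p,\nu}(\kappa\Delta_k)^{q-2}$, it follows that
\begin{align}
  h:=L_{p,\nu}\|d\|_x^{q-2}\le\frac{\theta^{q-1}}{9(1+\theta)^{q-2}}\le\frac\theta9. \label{eq:h}
\end{align}
If $p=2$, then \eqref{eq:taylor} gives $\|E\|_x^*\le h\|d\|_x\le\theta\|d\|_x$.
If $p=3$, then $q-2=1+\nu\in[1,2]$ and $(1+\theta)^{q-2}\ge\theta$, so \eqref{eq:h} also gives $h\le\theta^{1+\nu}/9\le(\theta/3)^{1+\nu}$.
Hence $\Gamma\|d\|_x\le2h^{1/(1+\nu)}\le2\theta/3$, and \eqref{eq:taylor} gives $\|E\|_x^*\le(\theta/3+\theta/18)\|d\|_x\le\theta\|d\|_x$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:global}}\label{app:global}
\begin{proof}
The iterates are well defined by Lemma~\ref{lem:inner} and Proposition~\ref{prop:cap}.
Put $z_k=\Delta_k^{2-\sigma}$ and $R=\|r_{k+1}\|_{x_{k+1}}^*$.
Since $\Delta_{k+1}=\max\{R,\rho\Delta_k\}$,
\begin{align}
  z_{k+1}=\frac{\Delta_{k+1}^2}{\Delta_{k+1}^\sigma}
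  \le\frac{(\rho\Delta_k)^2+R^2}{(\rho\Delta_k)^\sigma}
  =\lambda z_k+\frac{R^2}{(\rho\Delta_k)^\sigma}. \label{eq:recursion}
\end{align}
Convexity, the stopping rule, and the test \eqref{eq:test} with $\theta\le\Theta_k$ give, in this order,
\begin{align}
  f(x_k)-f(x_{k+1})&\ge\ip{\nabla f(x_{k+1})}{x_k-x_{k+1}}\notag\\
  &\ge\ip{r_{k+1}}{x_k-x_{k+1}}-\eta_k
  \ge\frac{c_p}{\Theta_k}\|r_{k+1}\|_{x_k}^{*2}-\eta_k. \label{eq:descent}
\end{align}
Here $\|r_{k+1}\|_{x_k}^{*2}\ge\|r_{k+1}\|^2/L\ge\mu R^2/L$ and $\eta_k\le bz_k$.
By \eqref{eq:recursion} and \eqref{eq:pair}, therefore,
\[
  f(x_k)-f(x_{k+1})\ge\frac{\bar\chi R^2}{(\rho\Delta_k)^\sigma}-bz_k
  \ge(\chi+\delta)(z_{k+1}-\lambda z_k)-bz_k
  \ge(\chi+\delta)z_{k+1}-\chi z_k,
\]
that is,
\begin{align}
  \Phi_{k+1}+\delta z_{k+1}\le\Phi_k. \label{eq:potential}
\end{align}
In particular $\chi z_k\le\Phi_0$, so $\Delta_k^2=\Delta_k^\sigma z_k\le(\Phi_0/\chi)^{(q-2)/q}z_k$.
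Strong convexity and \eqref{eq:stat} with $v=x^\star$ give
\begin{align}
  f(x_k)-f^\star\le\Delta_k\|x_k-x^\star\|_{x_k}+\frac{\eta_k}{\rho^2}-\frac{\mu}{2L}\|x_k-x^\star\|_{x_k}^2
  \le\Bigl(\frac{L}{2\mu}+\frac{\omega}{\rho^2}\Bigr)\Delta_k^2. \label{eq:error}
\end{align}
Thus $\Phi_k\le Wz_k$ for every iterate, and \eqref{eq:potential} yields $(1+\delta/W)\Phi_{k+1}\le\Phi_k$.
This proves \eqref{eq:rate}.
If the method does not stop, then $\Delta_k\to0$, and \eqref{eq:stat} gives $g_k\le D\Delta_k+\omega\rho^{-2}\Delta_k^2\to0$.
\end{proof}

\section{Proofs of Section~\ref{sec:local}}\label{app:local}
\begin{proof}[Proof of Theorem~\ref{thm:local}]
Theorem~\ref{thm:global} shows that $K$ is finite, and Lemma~\ref{lem:inner} shows that the later steps are well defined.
For $y\in\X$ let
\[
  V(y)=\ip{\nabla f(x^\star)}{y-x^\star}+\frac\mu2\|y-x^\star\|^2.
\]
The first term is nonnegative by the optimality of $x^\star$, so the Hessian bounds give
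\begin{align}
  \frac\mu2\|y-x^\star\|^2\le V(y)\le f(y)-f^\star\le\frac L\mu V(y). \label{eq:sandwich}
\end{align}

Fix $k\ge K$ with $x_k\ne x^\star$, and write $x=x_k$, $e=\|x-x^\star\|\le D/\sqrt\mu$, and $E=E(x,x^\star)$.
Then $\|E\|_x^*\le\sqrt\mu\,Ae^{1+\beta}$.
This follows from \eqref{eq:taylor} if $p=2$, and from $\|E\|\le Me^2/2$ if $p=3$.
Since $\nabla\Psi_0(y)=\nabla f(x^\star)+\nabla^2f(x)(y-x^\star)-E$, Young's inequality gives
\[
  G_0(y)\ge\ip{\nabla\Psi_0(y)}{y-x^\star}
  \ge\ip{\nabla f(x^\star)}{y-x^\star}+\tfrac12\|y-x^\star\|_x^2-\tfrac12\|E\|_x^{*2}.
\]
Hence
\begin{align}
  V(y)\le G_0(y)+\frac\mu2A^2e^{2+2\beta}\qquad\text{for all }y\in\X. \label{eq:key}
\end{align}

We use \eqref{eq:key} twice.
The minimizer $\hat y$ of $\Psi_0$ over $\X$ has $G_0(\hat y)=0$, so $\|\hat y-x^\star\|\le Ae^{1+\beta}$ and $\|\hat y-x\|\le Se$.
Consequently
\[
  f(x)-\Psi_0(x_{k+1})\le f(x)-\Psi_0(\hat y)\le\ip{\nabla f(x)}{x-\hat y}\le\|\nabla f(x)\|\,Se,
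\]
and rule \eqref{eq:stop2} gives $G_0(x_{k+1})\le(Se)^{2+2\beta}$.
Now \eqref{eq:key} at $y=x_{k+1}$ yields
\[
  V(x_{k+1})\le\frac\mu2\Bigl(A^2+\frac2\mu S^{2+2\beta}\Bigr)e^{2+2\beta}\le\frac\mu2C^2e^{2+2\beta}.
\]
By \eqref{eq:sandwich}, which also gives $e^2\le\frac2\mu(f(x_k)-f^\star)$, this proves both \eqref{eq:localf} and the first inequality in \eqref{eq:localx}.

Finally, $\frac\mu2\|x_K-x^\star\|^2\le f(x_K)-f^\star\le g_K$, so $C\|x_K-x^\star\|^\beta\le\frac12$ by the definition of $K$.
The second inequality in \eqref{eq:localx} thus holds at $k=K$, and by induction it persists as the distance to $x^\star$ decreases.
\end{proof}

\end{document}
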